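# Necessary and sufficient moment conditions for Pinsker's bound in linear regression with infinitely many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax prediction over an ellipsoid $\sum a_k^2\beta_k^2\le L^2$, $a_k\uparrow\infty$, in linear regression with infinitely many uncorrelated standardized regressors and independent Gaussian errors. Let $2<q<\infty$. The minimax risk is asymptotic to Pinsker's value for every design with uniformly bounded $q$th moments if and only if $k^{-1/(q-2)}a_k\to\infty$ or $a_{k^2}/a_k\to1$. This is a case of a criterion for general tail classes. For $a_k=k^\alpha$ the condition reads $q>2+1/\alpha$, and below this threshold the rate for the worst design is $n^{-2\alpha(1-2/q)}$. No condition on the ellipsoid is needed for uniformly bounded regressors, for i.i.d. regressors, or in dynamic regression with i.i.d. inputs of finite variance. The upper bounds require only a finite error variance.

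## 1. Introduction

Let a response $y$ depend on a sequence of random regressors through
$$y=\sum_{k=1}^\infty\beta_kx_k+\epsilon,\tag{1}$$
with unknown $\beta\in\ell_2$. The error $\epsilon$ is independent of the regressors and has mean zero and variance $\sigma^2\in(0,\infty)$. The law of $(x_k)$ is called the *design*. All designs of $(x_k)$ are *canonical*: $Ex_k=0$ and $Ex_jx_k=\mathbf 1\{j=k\}$. The series in (1) then converges in mean square. The regressors need not be independent.

Let $(y(t),x_1(t),x_2(t),\dots)$, $t=1,\dots,n+1$, be independent copies of (1). A predictor $\hat y$ of $y(n+1)$ may use all the other observations. We assume that $\beta$ lies in an ellipsoid
$$\mathcal B=\Big\{\beta:\sum_k a_k^2\beta_k^2\le L^2\Big\},\qquad L>0,\quad 0<a_1\le a_2\le\cdots,\quad a_k\to\infty,$$
and set
$$\mathcal R_n[\hat y]=\sup_{\beta\in\mathcal B}E(\hat y-y(n+1))^2-\sigma^2,\qquad \mathcal R_n^*=\inf_{\hat y}\mathcal R_n[\hat y].\tag{2}$$
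The infimum allows predictors that know the design. Let $r_n$ be Pinsker's value, the minimax linear risk over $\mathcal B$ in the Gaussian sequence model with noise variance $\sigma^2/n$. The question is when
$$\mathcal R_n^*=r_n(1+o(1)),\qquad n\to\infty.\tag{3}$$

Goldenshluger and Tsybakov [7, Theorem 1] proved the upper bound in (3) for a weighted least squares predictor. They assumed uniformly bounded or uniformly subexponential regressors, $E\epsilon^4<\infty$, $k^{-1/2}a_k\to\infty$, and $d_n^2\ln n=o(n)$, where $d_n$ is the length of Pinsker's filter. They proved the lower bound for Gaussian errors under either of two further conditions on $(a_k)$.

We determine exactly which moment conditions give (3). For Gaussian errors and $2<q<\infty$, formula (3) holds for every design with $\sup_kE|x_k|^q<\infty$ if and only if
$$k^{-1/(q-2)}a_k\to\infty\qquad\text{or}\qquad a_{k^2}/a_k\to1.\tag{4}$$
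No regularity of $(a_k)$ is assumed. Thus the growth condition of [7] is the one that belongs to fourth moments, and the restriction on $d_n$ can be dropped. We use a different predictor, which corrects a pilot estimate recursively by means of clipped regressors.

The obstruction behind (4) is easy to describe. A block of $m$ uncorrelated regressors with bounded $q$th moments can sum to zero outside an event of probability $m^{-q/(q-2)}$. Until that event is sampled, one direction of $\beta$ leaves no trace in the data. We show that (3) holds throughout a moment class whenever such blocks do not violate it. Our necessity statements concern classes of designs, and our predictors use $\mathcal B$ and $\sigma$.

Earlier work falls into two groups. The first concerns exact constants and starts with Pinsker [15]. Besides [7], it includes the adaptive predictor of [6] and results for trigonometric regression with random design [5], functional linear regression [12], Gaussian designs of growing dimension [4], and inner product kernels on spheres [11]. These papers give sufficient conditions for particular kinds of design.

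The second group treats general designs. Pathak, Wainwright and Xiao [14] express the minimax risk over an ellipsoid, up to a constant factor, through a variational functional of the sample Gram matrix. Ayme and Loureiro [1] bound the average risk of linear rules under a fourth-moment condition on the joint law. Mourtada [13] treats the unconstrained problem and shows the harm done by designs that charge a hyperplane. Sufficient conditions for the convergence of an $m\times m$ sample Gram matrix are known from series regression [3,9], among them $m^{q/(q-2)}\ln m=o(n)$. To our knowledge, no earlier result gives a necessary and sufficient moment condition for (3).

Several tools are borrowed. Correcting a pilot by residuals is the two-stage device of Efromovich [5]. Its iteration over geometric sample sizes comes from Monte Carlo approximation; see Wasilkowski and Woźniakowski [17] and especially Krieg [10], where the sampling law can be chosen. The van Trees approach to the lower bound follows [2,7].

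## 2. Main results

Let $\nu=\nu_n$ be the positive root of
$$\frac{\sigma^2}{n}\sum_ka_k(1-\nu a_k)_+=\nu L^2.\tag{5}$$
Pinsker's weights, their number, and Pinsker's value are
$$\lambda_k=(1-\nu a_k)_+,\qquad d=d_n=\#\{k:\lambda_k>0\},\qquad r_n=\frac{\sigma^2}n\sum_k\lambda_k.\tag{6}$$
Write $\phi_m=(x_1,\dots,x_m)'$, and let $|\cdot|$ denote the Euclidean or $\ell_2$ norm.

A *$\delta$-clipping of size* $(h_m)$, where $0<h_m<\infty$, is a sequence of Borel maps $\psi_m:\mathbb R^m\to\mathbb R^m$ such that, for all $m$,
$$|\psi_m|^2\le h_m,\qquad \sup_{|v|=1}E\big[v'(\phi_m-\psi_m(\phi_m))\big]^2\le\delta.\tag{7}$$
We call $(h_m)$ *admissible* if
$$\limsup_{m\to\infty}\frac{a_{\lceil Kh_m/a_m^2\rceil}}{a_m}\le1\qquad\text{for every }K>0.\tag{8}$$
Constant factors do not affect admissibility. Every sequence with $h_m=o(ma_m^2)$ is admissible.

**Assumption 1.** For every $\delta>0$ the design has a $\delta$-clipping of admissible size.

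To define the predictor, fix $0<\delta<1/36$ and a $\delta$-clipping, and put $\gamma=\sqrt\delta$. Let $m=m_n$ be the largest integer in $[0,d_n]$ such that $h_j\le\delta n$ for all $1\le j\le m$. Let $z(t)=\psi_m(\phi_m(t))$.

Start from $\hat\beta^{(0)}=0$. For $n\ge1$ put $n_0=\lfloor\gamma n\rfloor$, compute $\tilde\beta=\hat\beta^{(n_0)}$ from the first $n_0$ observations, and set
$$\hat\beta_k^{(n)}=\lambda_k\Big[\tilde\beta_k+\frac1{n-n_0}\sum_{t=n_0+1}^nz_k(t)\Big(y(t)-\sum_j\tilde\beta_jx_j(t)\Big)\Big],\qquad k\le m_n.\tag{9}$$
The other coordinates are zero. The predictor $\hat y_\delta=\sum_k\hat\beta_k^{(n)}x_k(n+1)$ is linear in the responses and involves no matrix inversion.

**Theorem 1.** *Under Assumption 1 there is a sequence $\delta_n\to0$ such that*
$$\mathcal R_n[\hat y_{\delta_n}]\le r_n(1+o(1)).$$
*The sequence $\delta_n$ and the remainder depend only on $\mathcal B$, $\sigma$ and the sizes of the clippings.*

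Assumption 1 holds in each of the following cases.

(a) *The regressors satisfy $|x_k|\le\kappa$, and $\mathcal B$ is arbitrary.* Take $\psi_m$ to be the identity on $[-\kappa,\kappa]^m$ and zero elsewhere, with $h_m=\kappa^2m$.

(b) *The regressors are i.i.d., and $\mathcal B$ is arbitrary.* Choose $\tau>0$ with $Ex_1^2\mathbf 1\{|x_1|>\tau\}\le\delta$, and replace each $x_k$ by $x_k\mathbf 1\{|x_k|\le\tau\}$ minus its mean. The remainders are independent and centred, so (7) holds with $h_m=4\tau^2m$.

(c) *The regressors satisfy the Lindeberg condition*
$$\sum_{k\le m}Ex_k^2\mathbf 1\{|x_k|>\eta a_m\}\to0\qquad\text{for every }\eta>0.\tag{10}$$
Setting to zero the coordinates of modulus above a suitable $\tau_m=o(a_m)$ gives (7) with $h_m=m\tau_m^2$.

If $\sup_kEx_k^4<\infty$, the sum in (10) is $O(m/a_m^2)$. So case (c) covers every model in [7, Theorem 1].

The lower bound needs no condition on the design or the ellipsoid.

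**Assumption 2.** The error $\epsilon$ is Gaussian.

**Theorem 2.** *Under Assumption 2, $\mathcal R_n^*\ge r_n(1+o(1))$ for every ellipsoid, uniformly over all canonical designs.*

We now come to the characterization. Let $G$ be continuous and strictly increasing on $[0,\infty)$, with $G(0)=0$ and $G(1)=1$. Suppose that $G(c_0t)\ge2G(t)$ for some $c_0>1$ and all $t\ge1$. Let $\mathcal D_G(\kappa)$ be the class of designs with
$$\sup_kE\big[x_k^2\,G(|x_k|/\kappa)\big]\le1,$$
and put $\mathcal D_G=\bigcup_{\kappa>0}\mathcal D_G(\kappa)$ and $T_m=G^{-1}(m)$.

**Theorem 3.** *Let $\mathcal B$ be any ellipsoid.*

(i) *If $(mT_m^2)$ is admissible, then for each $\kappa$ a predictor depending only on $\mathcal B,\sigma,G,\kappa$ has risk at most $r_n(1+o(1))$, uniformly over $\mathcal D_G(\kappa)$.*

(ii) *Otherwise there is a design in $\mathcal D_G$, not depending on $n$, for which $\limsup_n\mathcal R_n^*/r_n>1$.*

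*Hence, under Assumption 2, formula (3) holds for every design in $\mathcal D_G$ if and only if $(mT_m^2)$ is admissible.*

The choice $G(t)=(e^t-1)/(e-1)$ gives the uniformly subexponential designs, with $T_m\sim\ln m$. For these, $a_k/\ln k\to\infty$ is enough. The choice $G(t)=t^{q-2}$ gives the result stated in the Introduction.

**Corollary 1.** *Let Assumption 2 hold and $2<q<\infty$. Then (3) holds for every design with $\sup_kE|x_k|^q<\infty$ if and only if (4) holds.*

The criterion is not monotone in the growth of $a_k$. With four moments, (3) always holds for $a_k=k$ and for $a_k=\ln\ln(k+2)$, but it can fail for $a_k=\ln(k+1)$ and for $a_k=\sqrt k$.

For $a_k=k^\alpha$ one has [7,15]
$$r_n\sim C^*(\alpha)L^{2/(2\alpha+1)}(\sigma^2/n)^{2\alpha/(2\alpha+1)},$$
where $C^*(\alpha)$ is Pinsker's constant, and (4) becomes $q>2+1/\alpha$. In this case we can resolve the boundary for each marginal law and find the rate beyond it.

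**Theorem 4.** *Let Assumption 2 hold and $a_k=k^\alpha$, $\alpha>0$.*

(i) *Let $\xi\ge0$ and $E\xi^2=1$. Formula (3) holds for all $L$ and all designs in which every $|x_k|$ is distributed as $\xi$ if and only if*
$$t^{2+1/\alpha}P(\xi>t)\to0,\qquad t\to\infty.$$

(ii) *Let $2<q\le2+1/\alpha$. For each $M$, one predictor has risk $O(n^{-2\alpha(1-2/q)})$ uniformly over the designs with $\sup_kE|x_k|^q\le M$. There is a design with $\sup_kE|x_k|^q\le2$ such that $\mathcal R_n^*\ge cn^{-2\alpha(1-2/q)}$ for some $c>0$ and all $n$.*

We do not determine the exact constant in (ii).

## 3. Correlated regressors

### 3.1. Unknown correlations

Suppose that we observe $w_k=\sum_{j\le k}c_{kj}x_j$ in place of $x_k$, where the $c_{kj}$ are unknown and $c_{kk}>0$. Thus $(x_k)$ is the Gram–Schmidt orthonormalization of $(w_k)$. The ellipsoid is still imposed on the coefficients in (1).

Let $\hat f_j$ be the least squares prediction of $y(n+1)$ from $w_1,\dots,w_j$, using the minimum-norm solution when the fit is not unique. Write $[\,\cdot\,]_M$ for projection onto $[-M,M]$, and define
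$$\bar y=\Big[\sum_{j\le d}(\lambda_j-\lambda_{j+1})\hat f_j\Big]_{M_n},\qquad M_n=e^{\ln^2n}.\tag{11}$$
The sum is a combination of nested fits, as in model averaging [8]. It amounts to Pinsker's filter applied after empirical Gram–Schmidt orthonormalization.

**Theorem 5.** *Let $\sup_kE|x_k|^q<\infty$ for some $q>2$, and let $k^{-\alpha}a_k$ be eventually non-decreasing for some $\alpha>1/(q-2)$. Then $\mathcal R_n[\bar y]\le r_n(1+o(1))$, uniformly in $(c_{kj})$.*

For $a_k=k^\alpha$ this is the whole range allowed by Corollary 1. Goldenshluger and Tsybakov [7, Section 3.1] conjectured that empirical orthonormalization preserves asymptotic minimaxity. Theorems 2 and 5 confirm this for (11), under their assumptions. Our version differs from their formula: it uses the triangular root of the sample Gram matrix, has no ridge term, and truncates the output.

### 3.2. Dynamic linear regression

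Let
$$y(t)=\sum_{k\ge1}\beta_ku(t-k)+\epsilon(t).\tag{12}$$
The inputs $u(t)$, $t\in\mathbb Z$, are i.i.d. with a known law of mean zero and variance one. The errors are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2$. We observe $y(t),u(t)$ for $1\le t\le n$ and define the risk by (2).

**Theorem 6.** *In model (12), $\mathcal R_n^*\le r_n(1+o(1))$ for every ellipsoid. Under Assumption 2, formula (3) holds.*

The upper bound in [7, Theorem 3] requires subexponential inputs, $E\epsilon^4<\infty$, $k^{-1/2}a_k\to\infty$ and $d_n^2\ln n=o(n)$. No lower bound for (12) is given there.

## 4. Proofs

Since $\epsilon(n+1)$ is independent of everything else, the expression under the supremum in (2), less $\sigma^2$, equals $E(\hat y-\sum_k\beta_kx_k(n+1))^2$. For $\hat y_\delta$ this is $E|\hat\beta^{(n)}-\beta|^2$.

### 4.1. Proof of Theorem 1

**1.** We first record properties of the weights. The function $\nu^{-1}\sum a_k(1-\nu a_k)_+$ is finite and decreasing on $(0,1/a_1)$. By (5), therefore, $\nu_n\downarrow0$, $d_n\to\infty$ and $nr_n\uparrow\infty$.

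Put $\omega_k=\sigma^2\lambda_k/(n(1-\lambda_k))$. Since $1-\lambda_k=\nu a_k$ for $k\le d$, equation (5) gives
$$\sum_ka_k^2\omega_k=L^2,\qquad \nu^2L^2=\frac{\sigma^2}n\sum_k\lambda_k(1-\lambda_k).\tag{13}$$
As $1-\lambda_k\le\nu a_k$ for all $k$, every $\beta\in\mathcal B$ satisfies
$$\sum_k(1-\lambda_k)^2\beta_k^2+\frac{\sigma^2}n\sum_k\lambda_k^2\le\nu^2L^2+\frac{\sigma^2}n\sum_k\lambda_k^2=r_n.\tag{14}$$
Also $\sigma^2\lambda_k/n\le\min(\sigma^2/n,\omega_k)$, so
$$r_n\le\frac{\sigma^2(N-1)}n+\frac{L^2}{a_N^2}\qquad\text{for all }N\ge1.\tag{15}$$

**2.** Next we bound the cost of stopping the filter at $m_n$. Let $\bar\lambda_k=\lambda_k\mathbf 1\{k\le m_n\}$. Then $(1-\bar\lambda_k)^2\le a_k^2\max(\nu^2,a_{m_n+1}^{-2})$. Hence, for $\beta\in\mathcal B$,
$$\sum_k(1-\bar\lambda_k)^2\beta_k^2+\frac{\sigma^2}n\sum_k\bar\lambda_k^2\le s_n:=r_n+L^2\big(a_{m_n+1}^{-2}-\nu^2\big)_+.\tag{16}$$

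**Lemma 1.** *If $\delta$ is fixed and $(h_m)$ is admissible, then $s_n/r_n\to1$.*

*Proof.* If $m_n=d_n$, then $s_n=r_n$. For the remaining $n$ put $j=m_n+1$. Then $h_j>\delta n$, so $j\to\infty$ along these $n$.

Fix $\eta\in(0,1)$, and let $K=L^2/(\sigma^2\delta\eta^2)$ and $N=\lceil Kh_j/a_j^2\rceil$. By (8), $a_N\le(1+\eta)a_j$ for large $n$.

If $\lambda_N\le\eta$, then $\nu a_N\ge1-\eta$, so $a_j^{-1}\le\nu(1+\eta)/(1-\eta)$. Since $\nu^2L^2\le r_n$, we get $s_n\le r_n(1+\eta)^2/(1-\eta)^2$.

If $\lambda_N>\eta$, then
$$r_n\ge\frac{\sigma^2\eta N}n\ge\frac{\sigma^2\eta K\delta}{a_j^2}=\frac{L^2}{\eta a_j^2},$$
so $s_n\le(1+\eta)r_n$. Now let $\eta\to0$. ∎

**3.** The next lemma controls the recursion. It does not require admissibility.

**Lemma 2.** *Let $\rho_n>0$, with $n\rho_n$ non-decreasing. Let $R_n$ be the supremum of $E|\hat\beta^{(n)}-\beta|^2$ over $\beta\in\mathcal B$, over the error laws of variance $\sigma^2$, and over all designs and maps satisfying (7) with given $\delta$ and $(h_m)$. Then*
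$$\limsup_n\frac{R_n}{\rho_n}\le C(\delta)\limsup_n\frac{s_n}{\rho_n},\qquad C(\delta)=\frac{(1+\gamma)^2}{(1-\gamma)(1-\sqrt{6\gamma})^2}.$$

*Proof.* Let $m=m_n\ge1$ and $n_1=n-n_0\ge(1-\gamma)n\ge n/2$. Condition on the first $n_0$ observations. Put $e=\beta-\tilde\beta$, and for a fresh observation let $g=\sum_je_jx_j$ and $z=\psi_m(\phi_m)$. Then $Eg^2=|e|^2$ and
$$E(zg)=(e_1,\dots,e_m)'-b,\qquad b=E[(\phi_m-z)g].$$
By (7) and the Cauchy–Schwarz inequality, $|b|^2\le\delta|e|^2$.

The bracket in (9) equals $\beta_k+V_k+W_k-b_k$, where
$$V=\frac1{n_1}\sum_{t=n_0+1}^nz(t)\epsilon(t),\qquad W=\frac1{n_1}\sum_{t=n_0+1}^n\big(z(t)g(t)-E(zg)\big).$$
Both vectors are centred. We have $E|W|^2\le h_m|e|^2/n_1\le2\delta|e|^2$, so $E|W-b|^2\le3\delta|e|^2$. By (7), $Ez_k^2\le(1+\gamma)^2$. Therefore $EV_k^2\le c_\gamma^2\sigma^2/n$, where $c_\gamma=(1+\gamma)/\sqrt{1-\gamma}$.

Write
$$\hat\beta_k^{(n)}-\beta_k=\big[-(1-\bar\lambda_k)\beta_k+\bar\lambda_kV_k\big]+\bar\lambda_k(W_k-b_k).$$
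Removing the conditioning and using (16) and Minkowski's inequality, we obtain
$$\sqrt{R_n}\le c_\gamma\sqrt{s_n}+\sqrt{3\delta R_{n_0}}.\tag{17}$$
If $m_n=0$, this follows directly from (16). Since $R_0=L^2/a_1^2$, every $R_n$ is finite.

For $n\ge1/\gamma$ we have $n_0\ge\gamma n/2$, and so $\rho_{n_0}\le2\rho_n/\gamma$. Thus $Q_n=\sqrt{R_n/\rho_n}$ satisfies
$$Q_n\le c_\gamma\sqrt{s_n/\rho_n}+\sqrt{6\gamma}\,Q_{n_0},\qquad 6\gamma<1.$$
If $s_n/\rho_n$ is bounded, induction shows that $Q_n$ is bounded, and taking upper limits proves the lemma. Otherwise there is nothing to prove. ∎

**4.** Take $\rho_n=r_n$. By Lemmas 1 and 2, $\limsup R_n/r_n\le C(\delta)$ for each fixed $\delta$, and $C(\delta)\to1$ as $\delta\to0$. Choose $N_{37}<N_{38}<\cdots$ so that, with $\delta=1/i$, we have $R_n/r_n\le C(1/i)+1/i$ for all $n\ge N_i$. Put $\delta_n=1/i$ for $N_i\le n<N_{i+1}$, using this value at every level of the recursion. The theorem follows. ∎

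### 4.2. Proof of Theorem 2

**1.** We construct a smooth prior inside $\mathcal B$, with $\beta_k=0$ for $k>d$. Fix $\theta\in(0,1)$; constants $C_\theta$ depend only on $\theta$. Let $\varphi$ be the joint density of independent $N(0,\theta^2\omega_k)$ variables, $k\le d$. Put
$$U=L^{-2}\sum_{k\le d}a_k^2\beta_k^2,\qquad B=\sum_k\lambda_k(1-\lambda_k),\qquad D=\sum_k\lambda_k.$$
By (13), the numbers $a_k^2\omega_k/L^2=\lambda_k(1-\lambda_k)/B$ sum to one and are at most $1/(4B)$. Hence $E_\varphi U=\theta^2$ and $\operatorname{Var}_\varphi U\le1/(2B)$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,\theta]$ and to zero on $[1,\infty)$. The prior density is $\mu=\chi(U)^2\varphi/Z$, where $Z$ normalizes it. The Markov and Chebyshev inequalities give
$$Z\ge\max(1-\theta,\;1-C_\theta/B).$$
The prior information $I_k=E_\mu(\partial_k\ln\mu)^2$ satisfies
$$I_k\le Z^{-1}E_\varphi\Big(2\chi'(U)\,\partial_kU-\chi(U)\frac{\beta_k}{\theta^2\omega_k}\Big)^2.$$
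By (13),
$$\frac{\lambda_k^2a_k^2}{L^2}=\frac{n\,[\lambda_k(1-\lambda_k)]^2}{\sigma^2B}\le\frac n{4\sigma^2}.$$
So $\sum_k\lambda_k^2(\partial_kU)^2\le nU/\sigma^2$, and $U\le1$ wherever $\chi'(U)\ne0$. Also $\sum_{k\le d}\lambda_k^2/\omega_k=nB/\sigma^2$. Minkowski's inequality now yields
$$\frac{\sigma^2}n\sum_{k\le d}\lambda_k^2I_k\le Z^{-1}\big(2\|\chi'\|_\infty+\theta^{-1}\sqrt B\big)^2\le\theta^{-3}B+C_\theta.\tag{18}$$
The last step uses $Z\ge1-C_\theta/B$ for large $B$, and $Z\ge1-\theta$ otherwise.

**2.** Draw $\beta$ from $\mu$. Let $\Delta=\hat y-\sum_k\beta_kx_k(n+1)$; we may assume $E\Delta^2<\infty$. Given all the regressors, the $k$th score of the joint density of $\beta$ and $y(1),\dots,y(n)$ is
$$l_k=\partial_k\ln\mu(\beta)+\sigma^{-2}\sum_{t\le n}x_k(t)\epsilon(t).$$
Since $\mu$ is smooth with compact support, integration by parts in $\beta_k$ shows that the conditional mean of $\Delta l_k$ is $x_k(n+1)$. Hence $\Xi=\sum_{k\le d}\lambda_kx_k(n+1)l_k$ satisfies $E\Delta\Xi=D$.

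By independence and orthonormality,
$$E\Big(\sum_k\lambda_kx_k(n+1)x_k(t)\Big)^2=\sum_k\lambda_k^2,\qquad t\le n.\tag{19}$$
The parameter, the regressors and the errors are independent. Using (18), (19) and $B+\sum\lambda_k^2=D$, we get
$$E\Xi^2=\sum_{k\le d}\lambda_k^2I_k+\frac n{\sigma^2}\sum_k\lambda_k^2\le\frac n{\sigma^2}(\theta^{-3}D+C_\theta).$$
By the Cauchy–Schwarz inequality,
$$\mathcal R_n[\hat y]\ge E\Delta^2\ge\frac{r_n}{\theta^{-3}+C_\theta/D}.$$
Let $n\to\infty$, so that $D\to\infty$, and then let $\theta\to1$. ∎

### 4.3. Proof of Theorem 3

**1.** For (i), choose $i\ge1$ with $2^{-i}\le\delta$. Let $\psi_m$ set to zero the coordinates whose modulus exceeds $\kappa c_0^iT_m$. On $\mathcal D_G(\kappa)$,
$$E|\phi_m-\psi_m(\phi_m)|^2\le\frac m{G(c_0^iT_m)}\le2^{-i}.$$
This is a $\delta$-clipping of size $\kappa^2c_0^{2i}mT_m^2$, common to the whole class. Theorem 1 applies.

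**2.** All our counterexamples use one construction. Let $J$ be a set of $b$ indices, with $b$ even. Let a variable $\xi\ge0$ and an event $A$ satisfy
$$E\xi^2=1,\qquad E\xi^2\mathbf 1_A=1/b.$$
Independently of these and of each other, draw a uniform sign $\zeta_0$ and a vector $(\zeta_k)_{k\in J}$ uniform among the sign vectors with sum zero. Call
$$x_k=\xi(\zeta_0\mathbf 1_A+\zeta_k\mathbf 1_{A^c}),\qquad k\in J,$$
a *$(\xi,A)$-block*. Then $|x_k|=\xi$ and $Ex_k=0$. For distinct $j,k\in J$ we have $E\zeta_j\zeta_k=-1/(b-1)$, so
$$Ex_jx_k=\frac1b-\frac{1-1/b}{b-1}=0.$$
Independent blocks on disjoint index sets, completed by independent standardized variables, therefore form a canonical design.

**Lemma 3.** *If the design contains a $(\xi,A)$-block on $J\subset\{1,\dots,m\}$, then, for every error law,*
$$\mathcal R_n^*\ge(1-P(A))^n\,L^2/a_m^2.$$

*Proof.* Let $\beta_k=L/(a_m\sqrt b)$ on $J$ and $\beta_k=0$ elsewhere. Then $\pm\beta\in\mathcal B$, and $f=\sum\beta_kx_k$ vanishes off $A$.

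Generate the data under $\beta$ and $-\beta$ from the same regressors and errors. If $A$ occurs in none of the first $n$ observations, the two data sets coincide, and so do the two predictions. On this event the average of the two losses is
$$\tfrac12(\hat y-f(n+1))^2+\tfrac12(\hat y+f(n+1))^2\ge f(n+1)^2.$$
The event is independent of $f(n+1)$, and $Ef^2=L^2/a_m^2$. ∎

A *block of height* $\tau\ge1$ is the special case in which $P(A)=1/(b\tau^2)$, $\xi=\tau$ on $A$, and $\xi$ is constant off $A$. The square of this constant is $(1-1/b)/(1-P(A))\le1$.

**3.** Suppose that $(mT_m^2)$ is not admissible. Then there are $K>0$, $c>1$ and infinitely many $m$ with
$$a_N\ge ca_m,\qquad N=\lceil KmT_m^2/a_m^2\rceil.$$
Pass to a subsequence on which $m\ge8$, $T_m\ge c_0^2$, and each term is at least four times the preceding one. For each such $m$, let $b$ be the smallest even integer with $b\ge m/2$. The sets $J=\{m-b+1,\dots,m\}$ lie in $(m/4,m]$, so they are disjoint.

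Place independent blocks of height $MT_m$ on these sets, where $M\ge1$ is a constant. Use independent signs at the other indices. With $\kappa=c_0^2M$, every coordinate in a block satisfies
$$Ex_k^2G(|x_k|/\kappa)\le G(1/\kappa)+\frac{G(T_m/c_0^2)}b\le G(1/\kappa)+\frac m{4b}\le1$$
once $M$ is large. The bound also holds for the signs. So the design belongs to $\mathcal D_G$.

Choose $\eta\in(0,1)$ with $1-\eta>c^{-2}$, and let $M^2\ge1/\eta$. Take
$$n=\lfloor\eta bM^2T_m^2\rfloor\ge\eta M^2mT_m^2/4.$$
Then $nP(A)\le\eta$, and Lemma 3 and (15) give
$$\mathcal R_n^*\ge(1-\eta)\frac{L^2}{a_m^2},\qquad r_n\le\Big(\frac{4K\sigma^2}{\eta M^2L^2}+\frac1{c^2}\Big)\frac{L^2}{a_m^2}.$$
For a sufficiently large fixed $M$, the ratio of these bounds is a constant greater than one. This proves (ii). The last assertion of the theorem follows from (i), (ii) and Theorem 2. ∎

### 4.4. Proof of Corollary 1

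For $G(t)=t^{q-2}$ we have $mT_m^2=m^s$, where $s=q/(q-2)>1$. We must show that $(m^s)$ is admissible exactly when (4) holds.

The first alternative in (4) says that $a_m^2/m^{s-1}\to\infty$. This is $m^s=o(ma_m^2)$, which implies (8). The second gives $a_{m^{2^i}}/a_m\to1$ for each fixed $i$, and choosing $2^i>s$ again gives (8).

Conversely, suppose that $(m^s)$ is admissible and that the first alternative fails. Then $a_m^2\le Cm^{s-1}$ for some $C$ and infinitely many $m$. For such $m$ we have $2Cm^s/a_m^2\ge2m$. By (8) with $K=2C$, every sufficiently large such $m$ satisfies
$$a_{2m}^2\le2^{(s-1)/2}a_m^2.$$
In particular $a_{2m}^2\le C(2m)^{s-1}$, so the argument applies again at $2m,4m,\dots$. By monotonicity, $a_k^2\le C'k^{(s-1)/2}$ for some $C'$ and all $k$.

Now (8) with $K=C'$ gives $a_{\lceil k^{(s+1)/2}\rceil}/a_k\to1$. Since $(s+1)/2>1$, finitely many iterations give $a_{k^2}/a_k\to1$. ∎

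### 4.5. Proof of Theorem 4

**1.** Under the tail condition in (i),
$$E\xi^2\mathbf 1\{\xi>t\}=t^2P(\xi>t)+\int_t^\infty2vP(\xi>v)\,dv=o(t^{-1/\alpha}).$$
So (10) holds, and Theorems 1 and 2 give (3).

If the condition fails, then $t^{2+1/\alpha}P(\xi>t)\ge c>0$ along a sequence $t\to\infty$. For each such $t$, let $b$ be the smallest even integer with $b\ge t^{1/\alpha}/c$. Then $E\xi^2\mathbf 1\{\xi>t\}\ge1/b$. An independent biased coin therefore selects an event $A\subset\{\xi>t\}$ with $E\xi^2\mathbf 1_A=1/b$. It satisfies $P(A)\le1/(bt^2)$.

Pass to a subsequence on which the sets $\{b+1,\dots,2b\}$ are disjoint. Put independent $(\xi,A)$-blocks on them, and independent randomly signed copies of $\xi$ elsewhere. For $n=\lfloor bt^2/2\rfloor\sim c^{2\alpha}b^{2\alpha+1}/2$, Lemma 3 gives $\mathcal R_n^*\ge\frac12L^2(2b)^{-2\alpha}$. Hence
$$\limsup_n\mathcal R_n^*/r_n\ge c_1(L/\sigma)^{4\alpha/(2\alpha+1)},$$
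where $c_1>0$ depends only on $c$ and $\alpha$. Thus (3) fails for large $L$.

**2.** For (ii), put $\rho_n=n^{-2\alpha(1-2/q)}$. The exponent $2\alpha(1-2/q)$ is at most $2\alpha/(2\alpha+1)$. So $r_n=O(\rho_n)$ and $n\rho_n$ increases.

Fix $\delta$ and use the clipping of Section 4.3, of size $h_m=Cm^{q/(q-2)}$. Either $m_n=d_n$ and $s_n=r_n$, or $h_{m_n+1}>\delta n$ and $a_{m_n+1}^{-2}=O(\rho_n)$. In both cases $s_n=O(\rho_n)$, and Lemma 2 gives the upper bound.

For the lower bound, put independent blocks of height $b^{1/(q-2)}$ on $\{b+1,\dots,2b\}$, $b=2,4,8,\dots$, and let $x_1,x_2$ be independent signs. Then $P(A)=b^{-q/(q-2)}$ and $E|x_k|^q\le2$. The smallest such $b$ with $nP(A)\le1/2$ is at most $2(2n)^{1-2/q}$. Lemma 3 gives $\mathcal R_n^*\ge\frac12L^2(2b)^{-2\alpha}\ge c\rho_n$. ∎

### 4.6. Proof of Theorem 5

**1.** We first bound the error at the sample points. Let $P_j$ be the orthogonal projector of $\mathbb R^n$ onto the span of the vectors $(w_k(t))_{t\le n}$, $k\le j$, with $P_0=0$. Replacing $w$ by $x$ does not change this span. With $Y=(y(t))_{t\le n}$, the sum in (11) has fitted values $SY$, where
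$$S=\sum_{j\le d}\lambda_j(P_j-P_{j-1}).$$
The differences $P_j-P_{j-1}$ are mutually orthogonal projectors of rank at most one. Therefore
$$\operatorname{tr}S^2\le\sum_j\lambda_j^2,\qquad (I-S)^2=\sum_{j=0}^d\pi_j(I-P_j),$$
where $\pi_0=(1-\lambda_1)^2$ and $\pi_j=(1-\lambda_{j+1})^2-(1-\lambda_j)^2\ge0$ for $j\ge1$.

Let $F_j=(\sum_{k\le j}\beta_kx_k(t))_{t\le n}$ and $F=F_\infty$. Since $F_j$ lies in the range of $P_j$,
$$E|(I-P_j)F|^2\le E|F-F_j|^2=n\sum_{k>j}\beta_k^2.$$
Summing with the weights $\pi_j$ and using (14), we get
$$\frac1nE|SY-F|^2\le\sum_k(1-\lambda_k)^2\beta_k^2+\frac{\sigma^2}n\sum_k\lambda_k^2\le r_n.\tag{20}$$

**2.** The assumption on $(a_k)$ gives $a_k\ge c'k^\alpha$, so $nr_n=O(n^{1/(2\alpha+1)})$ by (15). For large $n$ and $k\le d/2$ it also gives $\nu a_k\le a_k/a_d\le2^{-\alpha}$. Hence $d=O(nr_n)$.

Put $m=(d+1)\lceil\ln n\rceil$. For large $n$,
$$L^2/a_m^2\le\nu^2L^2(\ln n)^{-2\alpha}=o(r_n).$$
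Since $q/(q-2)<2\alpha+1$, there is $c>0$ such that $m^{q/(q-2)}=o(H)$ with $H=n^{1-c}$. Minkowski's inequality gives $E|\phi_m|^q=O(m^{q/2})$, and so
$$E|\phi_m|^2\mathbf 1\{|\phi_m|^2>H\}=O(m^{q/2}H^{1-q/2})\to0.$$

We use the matrix Chernoff inequality [16, Theorem 1.1 and Remark 5.3]. Let $X_t$ be independent positive semidefinite $m\times m$ matrices of norm at most $H$, and let $\mu_0$ be the least eigenvalue of $\sum EX_t$. For $\eta\in(0,1)$, the probability that the least eigenvalue of $\sum X_t$ is at most $(1-\eta)\mu_0$ does not exceed $m\exp(-\eta^2\mu_0/(2H))$.

Take $X_t=\phi_m(t)\phi_m(t)'\mathbf 1\{|\phi_m(t)|^2\le H\}$, for which $\mu_0/n\to1$. For fixed $\eta$ and large $n$, the event
$$\Omega=\Big\{\frac1n\sum_{t\le n}\phi_m(t)\phi_m(t)'\succeq(1-\eta)^2I\Big\}$$
then satisfies $P(\Omega^c)\le m\exp(-c_\eta n^c)$, with $c_\eta>0$.

**3.** On $\Omega$ all the fits are unique. The sum in (11) equals $\hat b'\phi_m(n+1)$ for a vector $\hat b$ determined by the first $n$ observations, and
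$$\sum_{k\le m}(\hat b_k-\beta_k)^2\le\frac{|SY-F_m|^2}{(1-\eta)^2n}.$$
Let $f_m=\sum_{k\le m}\beta_kx_k(n+1)$ and $f=f_\infty$. Split $\bar y-f$ into $\bar y-[f_m]_{M_n}$, $[f_m]_{M_n}-f_m$ and $f_m-f$. Treat the first term separately on $\Omega$ and $\Omega^c$, noting that truncation is a contraction. By (20),
$$\big(E(\bar y-f)^2\big)^{1/2}\le\frac{\sqrt{r_n}+L/a_m}{1-\eta}+2M_nP(\Omega^c)^{1/2}+\big(M_n^{2-q}E|f_m|^q\big)^{1/2}+\frac L{a_m}.$$
Here $E|f_m|^q\le(L/a_1)^qE|\phi_m|^q=O(m^{q/2})$. The two middle terms thus decay faster than any power of $n$, and they are $o(\sqrt{r_n})$. No bound involves $(c_{kj})$. Let $n\to\infty$ and then $\eta\to0$. ∎

### 4.7. Proof of Theorem 6

**1.** Fix $0<\delta<1/36$ and put $\ell=\lfloor\delta n\rfloor$. There is a bounded function $\psi$ with
$$E\psi(u)=0,\qquad Eu\psi(u)=1,\qquad E\psi(u)^2\le1+\delta.$$
Indeed, one may take $\psi(u)=([u]_M-E[u]_M)/E(u[u]_M)$ with $M$ large. Write $\psi_s=\psi(u(s))$, and let $\mathcal F_t$ be generated by the inputs and errors up to time $t$.

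Let $\tilde\beta$ be square integrable, $\mathcal F_{n_0}$-measurable and supported on $\{1,\dots,\ell\}$. Let $I$ be a finite set of integers greater than $n_0+\ell$. For $k\le\ell$ define
$$Z_k=\tilde\beta_k+\frac1{|I|}\sum_{s\in I}\psi_s\Big(y(s+k)-\sum_j\tilde\beta_ju(s+k-j)\Big).$$
With $e=\beta-\tilde\beta$, we claim that
$$EZ_k=\beta_k,\qquad \operatorname{Var}Z_k\le\frac{(1+\delta)\sigma^2+12\|\psi\|_\infty^2E|e|^2}{|I|}.\tag{21}$$
Since $e_j=\beta_j$ for $j>\ell$,
$$\begin{aligned}|I|(Z_k-\beta_k)={}&\sum_{s\in I}\psi_s\epsilon(s+k)+e_k\sum_{s\in I}(\psi_su(s)-1)\\&+\sum_{s\in I}\ \sum_{n_0<i<s+k,\ i\ne s}e_{s+k-i}\psi_su(i)+\sum_{s\in I}\psi_s\sum_{i\le n_0}\beta_{s+k-i}u(i).\end{aligned}$$
All four terms are centred given $\mathcal F_{n_0}$. The first is orthogonal to the others and has second moment at most $|I|(1+\delta)\sigma^2$.

Put $\Gamma=|I|\,\|\psi\|_\infty^2E|e|^2$. The second and fourth terms have conditionally independent summands, and each has second moment at most $\Gamma$. In the third term, $\psi_su(i)$ and $\psi_{s'}u(i')$ are orthogonal unless $\{s,i\}=\{s',i'\}$. Each unordered pair occurs at most twice, so its second moment is at most $2\Gamma$. The sum of the last three terms therefore has second moment at most $12\Gamma$. This proves (21).

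**2.** Let $n$ be large. First take $\tilde\beta=0$, $n_0=0$ and $I=(\ell,2\ell]$. Keep $Z_k$ for $k\le\sqrt n$ and set the other coordinates to zero. This gives an $\mathcal F_{3\ell}$-measurable pilot. By (21), its mean squared error is at most
$$O(\sqrt n/\ell)+L^2/a_{\lfloor\sqrt n\rfloor+1}^2=o(1),$$
uniformly on $\mathcal B$.

Use this pilot as $\tilde\beta$, now with $n_0=3\ell$ and $I=(4\ell,n-2\ell]$. Set $\hat\beta_k=\lambda_kZ_k$ for $k\le\min(d,\ell)$, and $\hat\beta_k=0$ otherwise. This cutoff is $m_n$ for the admissible sequence $h_m=m$. Hence (16), (21) and Lemma 1 give
$$\sup_{\beta\in\mathcal B}E|\hat\beta-\beta|^2\le\frac{1+\delta+o(1)}{1-6\delta}\,r_n.$$

The predictor $\sum_{k\le\ell}\hat\beta_ku(n+1-k)$ uses only observed values. Both $\hat\beta$ and $\sum_{k>\ell}\beta_ku(n+1-k)$ are $\mathcal F_{n-\ell}$-measurable, while the inputs $u(n+1-k)$, $k\le\ell$, are independent of $\mathcal F_{n-\ell}$. The excess prediction error is therefore exactly $E|\hat\beta-\beta|^2$. Letting $\delta\to0$ proves the upper bound.

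**3.** For the lower bound, follow Section 4.2 with $x_k(t)=u(t-k)$, conditioning on all the inputs. Independence of the regressors at different times was used only in (19).

For $t\le n$, each product $u(n+1-k)u(t-k)$ has second moment one. For $j<k$, the index $n+1-j$ exceeds each of $t-j$, $n+1-k$ and $t-k$, so the $j$th and $k$th products are orthogonal. Thus (19) remains true, and the lower bound follows. ∎

## References

[1] A. Ayme, B. Loureiro, Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid, arXiv:2509.21174, 2025.

[2] E. Belitser, B. Levit, On minimax filtering over ellipsoids, Math. Methods Statist. 4 (1995) 259–273.

[3] A. Belloni, V. Chernozhukov, D. Chetverikov, K. Kato, Some new asymptotic theory for least squares series: pointwise and uniform results, J. Econometrics 186 (2015) 345–366.

[4] L.H. Dicker, Ridge regression and asymptotic minimax estimation over spheres of growing dimension, Bernoulli 22 (2016) 1–37.

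[5] S. Efromovich, On nonparametric regression for IID observations in a general setting, Ann. Statist. 24 (1996) 1126–1144.

[6] A. Goldenshluger, A. Tsybakov, Adaptive prediction and estimation in linear regression with infinitely many parameters, Ann. Statist. 29 (2001) 1601–1619.

[7] A. Goldenshluger, A. Tsybakov, Optimal prediction for linear regression with infinitely many parameters, J. Multivariate Anal. 84 (2003) 40–60.

[8] B.E. Hansen, The integrated mean squared error of series regression and a Rosenthal Hilbert-space inequality, Econometric Theory 31 (2015) 337–361.

[9] B.E. Hansen, A unified asymptotic distribution theory for parametric and non-parametric least squares, working paper, University of Wisconsin, 2015.

[10] D. Krieg, Optimal Monte Carlo methods for $L^2$-approximation, Constr. Approx. 49 (2019) 385–403.

[11] W. Lu, H. Zhang, J. Ding, Q. Lin, On the Pinsker bound of inner product kernel regression in large dimensions, arXiv:2409.00915, 2024.

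[12] A. Meister, Asymptotic equivalence of functional linear regression and a white noise inverse problem, Ann. Statist. 39 (2011) 1471–1495.

[13] J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, Ann. Statist. 50 (2022) 2157–2178.

[14] R. Pathak, M.J. Wainwright, L. Xiao, Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints, Ann. Statist. 52 (2024); arXiv:2303.12613.

[15] M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Problems Inform. Transmission 16 (1980) 120–133.

[16] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[17] G.W. Wasilkowski, H. Woźniakowski, The power of standard information for multivariate approximation in the randomized setting, Math. Comp. 76 (2007) 965–988.
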